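# MINIMIZING SMOOTH STRONGLY CONVEX FUNCTIONS WITH SPIKES AT ALL SCALES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unconstrained minimization of a strongly convex function with Lipschitz gradient and Hessian. The function values may be slightly perturbed everywhere and are arbitrary on an unknown set of spikes. We restrict only the fraction of each level set that the spikes occupy, measured with the Gaussian distribution from which the search starts. Let $\kappa$ be the condition number, and let $P$ be a sufficiently large bound for $\kappa$, the dimension, and the scaled Lipschitz constant of the Hessian. For every fixed $\gamma\in(0,1]$ we give a randomized algorithm that tolerates the fraction $P^{-\gamma}/\kappa$. It locates the minimizer with a number of evaluations polynomial in $P$ and in the number of digits required. The admissible fraction must depend on $\kappa$: in examples with $\kappa$ proportional to the dimension, a fraction $O(\kappa^{-1/2})$ makes the minimizer unidentifiable.

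**Key words.** Derivative-free optimization, implicit filtering, outliers, Langevin dynamics

**AMS(MOS) subject classifications.** 65K05, 65C40, 90C25, 90C56

## 1. Introduction

In this paper we ask how much of the search space can be covered by spikes before a simple function can no longer be minimized efficiently. Gilmore, Kelley, Miller, and Williams [10] consider objectives

$$f=\bar f+\phi, \tag{1.1}$$

with $\bar f$ smooth and convex. Their analysis of implicit filtering, like that in [9], requires $\phi$ to be small. They also report that the method got past spikes of large amplitude in several design problems, which that analysis does not explain. We show that functions with spikes of any height, sign, and shape can be handled in polynomial time, provided that the spikes fill a small fraction of every level set. For well conditioned problems the fraction may be an arbitrarily small negative power of the dimension.

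Let $f:\mathbb R^N\to\mathbb R$ be Borel measurable, and let $\bar f$ have minimizer $x^*$ and satisfy

$$\mu I\preceq\nabla^2\bar f\preceq LI,\qquad \|\nabla^2\bar f(x)-\nabla^2\bar f(y)\|\le L_3\|x-y\|,\qquad \|x^*\|\le R. \tag{1.2}$$

We write $\kappa=L/\mu$, $K_t=\{\bar f\le\bar f(x^*)+t\}$, and $\Gamma=\mathcal N(0,R^2I)$. We seek a point within a distance $d\le R$ of $x^*$. As in [9] and [10], we allow low-amplitude noise that decays near the minimum. The *spikes* are the points where the perturbation exceeds that level,

$$S=\{x\mid |\phi(x)|>\epsilon L(d^2+\|x-x^*\|^2)\}.$$

Our only assumption on them is

$$\Gamma(S\cap K_t)\le\eta\,\Gamma(K_t)\quad\text{for all }t\ge\epsilon Ld^2. \tag{1.3}$$

**THEOREM 1.1.** *There is an absolute constant $C_0$ with the following property. Let*

$$P\ge\max\{C_0,N,\kappa,L_3R/L\}\quad\text{and}\quad C_0\sqrt{\frac{\log\log P}{\log P}}\le\gamma\le1.$$

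*Assume that* (1.2) *and* (1.3) *hold with $\epsilon=P^{-C_0}$ and $\eta=P^{-\gamma}/\kappa$. Then Algorithm* `anneal`, *which is given $\mu,L,R,d,P,\gamma$, makes at most*

$$P^{C_0/\gamma}\log^2(eR/d)$$

*evaluations of $f$. With probability at least $0.9$ it returns a point $x\notin S$ with $\|x-x^*\|\le d$.*

The set $S$ may have infinite volume, accumulate at $x^*$, and cut the level sets into many pieces. On $S$ the function may imitate another convex function with a lower minimum, and the algorithm is not told which values are corrupted. Randomization is necessary, because the points sampled by a deterministic method form a null set, which may be put in $S$. Some dependence of $\eta$ on $\kappa$ is also necessary.

**PROPOSITION 1.2.** *For every $N\ge10$ there are functions $f,\bar f_+,\bar f_-$ such that both $\bar f_\pm$ satisfy* (1.2) *with $R=3$, $\kappa=O(N)$, and $L_3R/L=O(N)$, and both decompositions $f=\bar f_\pm+\phi_\pm$ satisfy* (1.3) *with $\epsilon=0$ and $\eta=O(\kappa^{-1/2})$. The minimizers of $\bar f_+$ and $\bar f_-$ are more than $1$ apart.*

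Most of the later theory for (1.1) bounds $\phi$ pointwise. See [3], [12], [17], and the survey [4]. The closest earlier result is that of De, Khanna, Li, and NikpeySalekde [7]. They allow arbitrary corruption on a set with the volume of a ball of radius $r$, and find $x^*$ to within $O(r\sqrt\kappa)$. They do not need a Lipschitz Hessian. However, such a set occupies an exponentially small fraction of any level set that contains a ball of radius $2r$, and the result does not cover spikes that persist at all scales. Corrupted Markov chains are studied in [8], where the corrupted mass must be small compared with the spectral gap. Cao, Chen, Sridharan, and Wu [5] show that in high dimension the Langevin iteration can be defeated by gradient errors that are very small in the mean. We know of no earlier method that tolerates a fraction $N^{-\gamma}$ in (1.3) for every $\gamma>0$.

Informally, the difficulty is as follows. Condition (1.3) protects only typical points of the level sets, which suggests simulated annealing [3], [11]. A sampler that relies on $q$ successive evaluations is safe if $\eta\ll1/q$, but $q$ grows like a power of $N$. A larger $\eta$ pays for walls of spikes that short random steps cannot cross, while long random steps lead to atypical points.

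We let the sampling path run through the spikes and borrow its gradients from a nearby shadow path that is steered around them. The shadow is assembled from shorter paths of the same kind, so that there is one scale for each thickness of wall. The shadow can itself be deceived. The main step is to show that reversibility limits the error it can pick up. We do this in § 2, and we prove Theorem 1.1 and Proposition 1.2 in § 3. The steering uses the transport algorithm of Beigi, Etesami, Mahmoody, and Najafi [2], and the error bound uses the martingale decomposition of Lyons and Zheng [13] in the discrete form of [15].

Throughout, $C$ denotes an absolute constant, and inequalities are asserted for $C_0$, and hence $P$, sufficiently large. Distances between probability laws are total variation distances.

## 2. Tracking a path through the spikes

### 2.1. Setting

Choose an integer $\ell$ so that $\delta=2^{-\ell}$ satisfies $P^4\le1/\delta<2P^4$, and put $h=\delta^6$. Let $\pi=e^{-V}$ be a probability density such that $\kappa^{-1}I\preceq\nabla^2V\preceq I$ and $\nabla^2V$ is $P$-Lipschitz.

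We can evaluate Borel maps $U,g,H$, and we use only differences of values of $U$. On an unknown Borel set $A$,

$$|U-V|\le h,\qquad\|g-\nabla V\|\le h,\qquad\|H-\nabla^2V\|\le h. \tag{2.1}$$

Nothing is assumed off $A$. For the analysis we put

$$\nu=e^{-U},\quad v=g-\nabla V,\quad w=U-V,\quad\Psi=\min\{1,\|v\|+|w|\},\quad G=\{\Psi<1\}.$$

On $A$ we have $\Psi\le2h$ and $\pi/2\le\nu\le2\pi$. The measure $\nu$ may be infinite, but $\nu(G)\le3$.

The *ideal iteration* is

$$X_{k+1}=X_k-h\nabla V(X_k)+\sqrt{2h}\,Z_{k+1}, \tag{2.2}$$

where the $Z_k$ are independent standard Gaussian vectors. We use two standard consequences of Girsanov's formula, as in [6].

**(G1)** If $X_0\sim\pi$ and $nh\le1/\delta$, the law of $(X_0,\dots,X_n)$ is within $\delta^2$ of the law of the stationary Langevin diffusion observed at multiples of $h$.

Indeed, the diffusion has mean square displacement at most $2Ns$ in time $s$. The relative entropy is therefore at most $nNh^2/2$, and Pinsker's inequality applies. The diffusion is reversible, so it lies in a set $B$ at both of two given times with probability at least $\pi(B)^2$.

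**(G2)** Replace $\nabla V(X_k)$ in (2.2) by $\nabla V(X_k)+u_k$. Assume that $u_k$ depends only on $X_0,Z_1,\dots,Z_k$ and independent seeds, and that $h\sum\|u_k\|^2\le\rho^2\le1$. Then

$$\mathcal L=\exp\Big(\sum_k\big(\sqrt{h/2}\,u_k^TZ_{k+1}-h\|u_k\|^2/4\big)\Big)$$

is the density of a change of measure under which $X$ is the ideal iteration, independent of the seeds. We have $\mathbb E\mathcal L^2\le e^{\rho^2/2}\le2$, and the two measures are within $\rho$ of each other.

### 2.2. Trackers and moves

A *tracker* of length $n$ is an algorithm with a random seed $\omega$ that reads an arbitrary path $X=(X_0,\dots,X_n)$ one point at a time. After reading $X_k$, $k<n$, it outputs a point $\zeta_k$, the *anchor*, and proposes $b_k=g(\zeta_k)$ as the gradient at $X_k$. It may *give up* at any time, after which it sets $b_k=0$. At the end it reports a flag $\chi(\omega,X)\in\{0,1\}$, which is $0$ if it has given up.

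A tracker can generate its own input by

$$X_{k+1}=X_k-hb_k+\sqrt{2h}\,Z_{k+1}. \tag{2.3}$$

For $X_0=x$, let $\mathbb Q_x$ be the law of $(\omega,X)$ under (2.3), and let $\mathbb P_x$ be its law under (2.2). With respect to the law of the seed and Lebesgue measure, $\nu(dx)\mathbb Q_x$ has the density

$$q(\omega,X)=\nu(X_0)\prod_{k<n}\varphi_{2h}(X_{k+1}-X_k+hb_k),$$

where $\varphi_{2h}$ is the density of $\mathcal N(0,2hI)$.

A *move* from $x$ is a Metropolis step on paths. We draw $(\omega,X)$ from $\mathbb Q_x$ and run the tracker with an independent seed $\omega'$ on the reversed path $X^r$. We *accept* with probability $\bar q/q(\omega,X)$, where

$$\bar q=\min\{q(\omega,X)\chi(\omega,X),\ q(\omega',X^r)\chi(\omega',X^r)\}.$$

Let $a(x)$ be the probability of acceptance, and let $\mathbb W$ be the $\sigma$-finite measure with density $\bar q$. This density is invariant under $(\omega,\omega',X)\mapsto(\omega',\omega,X^r)$. So the law of $(X_0,X_n)$ under $\mathbb W$ is symmetric, with marginals $a\nu$. Successive moves, each conditioned on acceptance, therefore form a Markov chain that is *reversible with respect to $a\nu$, whatever the data are off $A$*.

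### 2.3. Conditioning by a small perturbation

Let $\omega$ be a seed and $Z$ an independent standard Gaussian vector in $\mathbb R^n$. Suppose that a randomized test accepts $(\omega,Z)$ with probability $a$. Given $0<\alpha<1$, put

$$u=\frac{\alpha}{16n},\qquad k=\Big\lceil\frac{8n}{\alpha u^2}\Big\rceil,\qquad\lambda=1+\sqrt{8\log(4\alpha^{-3/2})}.$$

The next algorithm is that of [2], with a seed and two safeguards added.

**ALGORITHM 2.1.** *Algorithm* `condition`(test, $\alpha$)

1. *By rejection sampling, draw $\omega$ from its law given acceptance, and output it.*
2. *For $i=1,\dots,n$:*
   - (a) *Read $Z_i$. Draw $k-1$ standard normal numbers, and let $r$ be the rank of $Z_i$ among all $k$.*
   - (b) *By rejection sampling, draw $k$ values of the $i$th coordinate from its law given $\omega$, $Z'_1,\dots,Z'_{i-1}$, and acceptance. Output the $r$th smallest as $Z_i'$.*
3. *Give up as soon as more than $4(1+nk)/\alpha^2$ tests are needed, or the next output would make the Euclidean distance between the inputs and outputs so far exceed $\lambda$.*

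**LEMMA 2.1.** *Let $a>0$ and let the input be standard Gaussian. If step* 3 *is omitted, then $(\omega,Z')$ has the law of $(\omega,Z)$ given acceptance. If $a\ge\alpha$, the algorithm gives up with probability at most $\alpha$.*

*Proof.* Omit step 3. The rank is uniform and independent of the values drawn in step 2b, which proves the first assertion.

Let $a_i$ be the probability of acceptance given $\omega$ and the first $i$ outputs. The law of these outputs has density $a_i/a$ with respect to the unconditioned law, so $\mathbb E(1/a_i)\le1/a$. The expected number of tests is thus at most $(1+nk)/a$, and the first safeguard is needed with probability at most $\alpha/4$.

Let $F_i$ be the distribution function sampled in step 2b, let $\Phi$ be the normal distribution function, and put $Z_i^*=\Phi^{-1}(F_i(Z_i'))$. Given $r$, the numbers $\Phi(Z_i)$ and $\Phi(Z_i^*)$ are independent $r$th order statistics of $k$ uniform variables. Their mean square difference is at most $1/(2k)$. All $2n$ of these numbers lie in $[u,1-u]$, except with probability $\alpha/4$, and on that interval $\Phi^{-1}$ is $(2/u)$-Lipschitz. By Markov's inequality, $\|Z-Z^*\|\le1$ except with probability $\alpha/2$.

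We bound $Z^*-Z'$ by the argument of Maurey [14]. Fix $\omega$ and write the density of $Z'$ as $\rho\varphi$, where $\varphi$ is the standard Gaussian density and $\rho\le1/a_0$. We have $Z^*=T(Z')$ for a triangular map $T$ with $\partial_iT_i\ge0$ and $\varphi(T)\prod\partial_iT_i=\rho\varphi$. The map $(z+T(z))/2$ is triangular and increasing. Integrating over $\{\rho>0\}$ one coordinate at a time, and using $(1+s)/2\ge\sqrt s$, we get

$$1\ge\int\varphi\Big(\frac{z+T}2\Big)\prod_i\frac{1+\partial_iT_i}2\,dz\ge\int e^{\|T-z\|^2/8}\sqrt\rho\,\varphi\,dz\ge\sqrt{a_0}\;\mathbb E\big(e^{\|Z^*-Z'\|^2/8}\mid\omega\big).$$

Since $\mathbb Ea_0^{-1/2}\le\alpha^{-1/2}$, it follows that $\|Z^*-Z'\|\le\lambda-1$ except with probability $\alpha/4$. □

### 2.4. The scales

Let $M$ be a power of $2$ with $P^{\gamma/8}\le M<2P^{\gamma/8}$. The tracker of level $j$ has length $M^j$ and covers the time $\tau_j=hM^j$. Let $J$ be the largest integer with $\tau_J\le P^{-\gamma/2}$. Then

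$$J\le200/\gamma,\qquad\tau_J\ge P^{-5\gamma/8}/2,\qquad4\le M\le1/\delta.$$

Take $\alpha=\delta^{13}$ in `condition`, and put $\xi=5\sqrt{(J+2)\ell}$ and $\sigma_j=\delta^{8(J+2-j)}$. Note that $\lambda\sqrt2\le3\xi$ and $e^{-\xi^2/2}\le\delta^8\sigma_0$. Define

$$\begin{aligned}D_0&=0,&D_{j+1}&=D_j+M\lambda\sqrt{2\tau_j},\\ \Delta_0&=10\xi\sqrt h,&\Delta_{j+1}&=7(\Delta_j'+D_{j+1}),\qquad\Delta_j'=(3+\xi\sqrt M)\Delta_j,\end{aligned}$$

and $E_j=\Delta_j+D_j$. By induction, $D_j\le6\xi\sqrt{M\tau_j}$ and $\Delta_j\le(C\xi)^{j+1}\sqrt{M\tau_j}$. The lower bound on $\gamma$ gives $(C\xi)^{J+2}\le P^{\gamma/16}/2$ and $P^\gamma\ge(\log P)^{C_0}$. Hence

$$\sqrt h\le E_j\le P^{-\gamma/8}\le1/100\qquad(0\le j\le J). \tag{2.4}$$

**ALGORITHM 2.2.** *Algorithm* `track`

*At level $0$, output $\zeta_0=X_0$. With $y=X_1-X_0$, set $\chi=1$ if and only if*

$$\begin{gathered}\|g(X_0)\|\le2/\delta,\qquad\|H(X_0)\|\le2,\qquad\|y\|\le\delta^2,\\ \|g(X_1)-g(X_0)-H(X_0)y\|\le\sqrt h,\qquad|U(X_1)-U(X_0)-g(X_0)^Ty|\le\sqrt h.\end{gathered} \tag{2.5}$$

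*At level $j+1$, with $n=M^{j+1}$, do the following.*

1. *Make $\delta^{-6}$ independent moves of level $j$ from $X_0$. If all are rejected, give up.*
2. *Start a shadow path at $Y_0=X_0$, and divide the input into $M$ blocks of $M^j$ steps. For each block, start* `condition` *with the test that a move of level $j$ from the current shadow point, with the given seed and noise, is accepted. Order the coordinates of the noise by time. Use the seed that is returned to start a tracker of level $j$ on the shadow. At each step $k$ of the block:*
   - (a) *Output the anchor $\zeta_k$ of that tracker, and put $b_k=g(\zeta_k)$.*
   - (b) *Read $X_{k+1}$, solve* (2.3) *for $Z_{k+1}$, and pass it to* `condition`. *Give up if* `condition` *does. Otherwise put $Y_{k+1}=Y_k-hb_k+\sqrt{2h}\,Z'_{k+1}$.*
3. *Set $\chi=1$ if and only if both*
$$\|g(X_n)-g(Y_n)\|\quad\text{and}\quad|U(X_n)-U(Y_n)-g(Y_n)^T(X_n-Y_n)|$$
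*are at most $D_{j+1}+3\Delta_j'$.*

The inner tracker never gives up, since it always reads an initial part of an accepted move. The paths $X$ and $Y$ have the same drift, so $X_k-Y_k=\sqrt{2h}\sum_{i\le k}(Z_i-Z_i')$. Each block contributes at most $\lambda\sqrt{2\tau_j}$ to the norm of this difference. Until the tracker of level $j+1$ gives up, we therefore have

$$\|X_k-Y_k\|\le D_{j+1},\qquad\|X_k-\zeta_k\|\le D_{j+1}. \tag{2.6}$$

Each level makes at most $\delta^{-C}$ calls to the level below. So a tracker of level $J$ evaluates $U,g,H$ at most $P^{C/\gamma}$ times on any input.

We say that the tracker of level $j$ has a *fault* in any of three cases:

- it gives up;
- $\|b_k-\nabla V(X_k)\|>E_j$ for some $k$;
- $X_n\in A$ and $\chi=0$.

Let $O(\omega,X)$ be the largest value of $|\Psi(\zeta)-\Psi(X_0)|$, as $\zeta$ ranges over the anchors and $X_n$.

**PROPOSITION 2.2.** *For the tracker of level $j\le J$ the following hold.*

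(a) $\mathbb W(O>\Delta_j)\le\sigma_j$.

(b) *There is a Borel set $A_j\subset A$ with $\pi(A\setminus A_j)\le4(j+1)\delta$ such that $\mathbb Q_x(\text{fault})\le\delta^5$ for all $x\in A_j$.*

(c) *For all $x\in A_j$ we have $\mathbb P_x(\text{fault})\le\delta^2$. Moreover, $\pi\{x\in A_j\mid a(x)<\delta^5\}\le3\delta$.*

*Proof.* We first show that (b) implies (c), and then prove (a) and (b) by induction.

*Step 1: (b) implies (c).* Let $x\in A_j$. Modify (2.3) by using the true gradient from the first step at which the tracker has given up or its error exceeds $E_j$. The modified law agrees with $\mathbb Q_x$ on runs without a fault, so it too gives probability at most $\delta^5$ to a fault. By (G2), $\mathbb P_x$ has a density $\mathcal L$ with respect to the modified law, with $\mathbb E\mathcal L^2\le2$. The Cauchy–Schwarz and Markov inequalities give

$$\mathbb P_x(\text{fault})\le\delta^2,\qquad\mathbb P_x(\mathcal L>2\delta^{-2})\le\delta^2.$$

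Let $p$ be the density of the ideal path started from $\pi$. Off these two events, and when $X_n\in A$, we have $q\chi\ge\theta p$ with $\theta=\delta^2/4$.

Let $p^*$ be the density of the observed diffusion in (G1), and let $B\subset A_j$. We obtain

$$\int_{X_0,X_n\in B}(p^*-q\chi/\theta)^+\le3\delta^2.$$

Since $p^*$ is invariant under reversal, the same bound holds for the second term in the definition of $\bar q$. Therefore

$$\mathbb W(X_0,X_n\in B)\ge\theta\,(\pi(B)^2-6\delta^2).$$

For $B=\{x\in A_j\mid a(x)<\delta^5\}$ the left side is at most $\delta^5\nu(B)\le2\delta^5$. Hence $\pi(B)\le3\delta$.

*Step 2: level $0$.* Let $A_0=\{x\in A\mid\|\nabla V(x)\|\le1/\delta\}$. Integration by parts gives $\int\|\nabla V\|^2d\pi\le N$, so $\pi(A\setminus A_0)\le\delta$. Let $X_0\in A_0$. The first line of (2.5) holds if $\|Z_1\|\le1/(2\delta)$, which fails with probability less than $\delta^5$. If also $X_1\in A$, the second line follows from (2.1) and Taylor's theorem. This proves (b).

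For (a), let subscripts denote evaluation at $X_0$ and $X_1$. If $\chi=1$, then (2.5) and Taylor's theorem give

$$\|v_1-v_0-By\|\le2\sqrt h,\qquad|w_1-w_0-v_0^Ty|\le2\sqrt h,$$

where $B=H(X_0)-\nabla^2V(X_0)$ has norm at most $3$. Suppose that $\Psi_1<\Psi_0$. Then $X_1\in G$, and so $X_0$ lies in the set $\{\|v\|+|w|\le2\}$, whose $\nu$-measure is less than $8$. Let $u$ be a unit vector with $u^Tv_0=\|v_0\|$. Since $\|v_1\|\ge u^Tv_1$,

$$\Psi_0-\Psi_1\le|u^TBy|+|v_0^Ty|+4\sqrt h.$$

Here $y=\sqrt{2h}Z_1-hg(X_0)$, and $u,B,v_0$ depend only on $X_0$. The right side is therefore at most $\Delta_0$ unless one of two standard normal variables exceeds $\xi$ in modulus. So

$$\mathbb W(\Psi_0-\Psi_1>\Delta_0)\le32e^{-\xi^2/2}.$$

By the symmetry of $\mathbb W$, increases of $\Psi$ obey the same bound. This proves (a).

*Step 3: the error along the shadow.* Assume the proposition at level $j<J$. Write $a$, $\Delta$, $\Delta'$ for the quantities at that level. Let $\mathbb M$ be the law of $M$ successive moves of level $j$, each conditioned on acceptance, started from the measure $a\nu$. Denote their endpoints by $y_0,\dots,y_M$. Let $\mathcal B$ be the event that $\Psi$ differs from $\Psi(y_0)$ by more than $\Delta'$ at some anchor or endpoint. We claim that

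$$\mathbb M(\mathcal B)\le M\sigma_j+12M^2e^{-\xi^2/2}\le2\sigma_j/\delta. \tag{2.7}$$

Each move has law $\mathbb W$. So we may discard the event, of measure at most $M\sigma_j$, that some move has $O>\Delta$. On the rest of $\mathcal B$, we have $|\Psi(y_i)-\Psi(y_0)|>\Delta'-\Delta$ for some $i$. At least one of $y_0,y_i$ lies in $G$. If the other does not, shift its index toward the first until the point enters $G$. This changes $\Psi$ by at most $\Delta$. We obtain $k<l$ with

$$y_k,y_l\in G,\qquad|\Psi(y_l)-\Psi(y_k)|>\Delta'-2\Delta. \tag{2.8}$$

Let $\psi(y,y')$ equal $\Psi(y')-\Psi(y)$ when this has modulus at most $\Delta$, and $0$ otherwise. Let $\bar\psi(y)$ be its mean over one step of the chain from $y$. Put

$$F=\sum_{i=k}^{l-1}\big(\psi(y_i,y_{i+1})-\bar\psi(y_i)\big),\qquad F'=\sum_{i=k}^{l-1}\big(\psi(y_{i+1},y_i)-\bar\psi(y_{i+1})\big).$$

Given $y_k$, the terms of $F$ are martingale differences, each confined to an interval of length $2\Delta$. By reversibility the same is true of $F'$, read backward, given $y_l$. Since $\psi$ is antisymmetric,

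$$F-F'=2\sum_{i=k}^{l-1}\psi(y_i,y_{i+1})-\bar\psi(y_k)+\bar\psi(y_l).$$

Thus (2.8) forces $|F|$ or $|F'|$ to exceed $\Delta'-3\Delta=\xi\sqrt M\Delta$. By the Azuma–Hoeffding inequality and $\nu(G)\le3$, each of the events

$$\{y_k\in G,\ |F|>\xi\sqrt M\Delta\},\qquad\{y_l\in G,\ |F'|>\xi\sqrt M\Delta\}$$

has measure at most $6e^{-\xi^2/2}$. Summing over $k<l$ proves (2.7).

*Step 4: (a) at level $j+1$.* Under $\mathbb Q_x$ the inputs to `condition` are independent standard Gaussians. By Lemma 2.1 we can couple the shadow with the chain of Step 3 started at $x$, so that they agree until the tracker gives up. Step 1 of `track` is passed, independently, with probability at most $\delta^{-6}a(x)$. Under $\nu(dx)\mathbb Q_x$, the measure of $\mathcal B\cap\{\chi=1\}$ is therefore at most

$$\delta^{-6}\,\mathbb M(\mathcal B)\le\sigma_{j+1}.$$

Since $\bar q\le q\chi$, it remains to show that $O\le\Delta_{j+1}$ when $\chi=1$ and $\mathcal B$ does not occur.

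Put $D=D_{j+1}$ and $t=D+3\Delta'$. The final test and (2.6) give

$$\|v(X_n)-v(Y_n)\|\le t+D,\qquad|w(X_n)-w(Y_n)|\le t+\|v(Y_n)\|D+D^2/2.$$

If neither point is in $G$, their values of $\Psi$ are equal. Otherwise $\|v(Y_n)\|\le2$, and the values differ by at most $2t+4D$. So $O\le\Delta'+2t+4D\le\Delta_{j+1}$.

*Step 5: (b) at level $j+1$.* Let $A'=\{x\in A_j\mid a(x)\ge\delta^5\}$. On this set $\pi\le2\delta^{-5}a\nu$. Start from $\pi$ restricted to $A'$, use the coupling of Step 4, and discard four events.

- Step 1 of `track` fails. This has measure at most $e^{-1/\delta}$.
- $\mathcal B$ occurs. This has measure at most $2\delta^{-5}\cdot2\sigma_j/\delta$.
- Some $y_i$, $i<M$, lies in $G\cap\{a<\alpha\}$. This has measure at most $2\delta^{-5}\cdot3M\alpha$.
- `condition` gives up in a block that starts at a point with $a\ge\alpha$. This has measure at most $M\alpha$.

The total is at most $\delta^6$.

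Off these events, $\Psi\le2h+\Delta'\le\Delta_{j+1}<1$ at all anchors and block endpoints. Every block then starts in $G$, hence at a point with $a\ge\alpha$, and the tracker does not give up. By (2.6), every $b_k$ has error at most $\Delta_{j+1}+D=E_{j+1}$. If $X_n\in A$, then both quantities in the final test are at most $D+h+\Psi(Y_n)\le t$, so $\chi=1$. Thus there is no fault.

By Markov's inequality, $\mathbb Q_x(\text{fault})\le\delta^5$ for all $x\in A'$ outside a set of $\pi$-measure at most $\delta$. We take $A_{j+1}$ to be the rest of $A'$. By (c) at level $j$, $\pi(A_j\setminus A_{j+1})\le4\delta$. □

Proposition 2.2 places no condition on the size of $A$. It says that from nearly every point of $A$ we can follow the ideal iteration for the time $\tau_J$, however often the path leaves $A$. A longer path needs to be in $A$ only once in each such interval.

## 3. Application to minimization

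### 3.1. Refreshing a population

Put $E=E_J$ and $T=\lceil4\kappa\ell\rceil$. A *guided run* is a path of $(T+1)/h$ steps,

$$X_{k+1}=X_k-h\hat b_k+\sqrt{2h}\,Z_{k+1},\qquad\hat b_k=\begin{cases}g(X_k),&\|g(X_k)-b_k\|\le2E,\\ b_k,&\text{otherwise.}\end{cases}$$

Here $b_k$ comes from a tracker of level $J$ that reads the path and is restarted, with a new seed, after each interval of length $\tau_J$.

A guided run can go astray without our noticing, so we combine several runs by a vote. Following [16], the *center* of $m$ vectors is the one among them about which the smallest ball containing more than half of them has least radius. If $2m/3$ of the vectors are within $r$ of a point, then the center is within $3r$ of that point.

**ALGORITHM 3.1.** *Algorithm* `refresh`$(x_1,\dots,x_m)$

1. *Make guided runs from $x_1,\dots,x_m$ with independent seeds and the same vectors $Z_k$.*
2. *Let $\bar X_{T/h}$ be the center of the $m$ iterates at time $T$. For the remaining $1/h$ steps put $\bar X_{k+1}=\bar X_k-h\bar b_k+\sqrt{2h}\,Z_{k+1}$, where $\bar b_k$ is the center of the $m$ vectors $\hat b_k$.*
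3. *Return the last $\bar X_k$.*

**PROPOSITION 3.1.** *Assume that $\pi(A^c)\le300(\eta+\delta)$ with $\eta=P^{-\gamma}/\kappa$. Then there is a Borel set $A^*$ with $\pi(A^*)\ge0.99$ such that, whenever at least $5m/6$ of the inputs lie in $A^*$, the law of the output of* `refresh` *is within $0.01$ of $\pi$.*

*Proof.* Let $x_V$ minimize $V$, and put $r_k=\|\hat b_k-\nabla V(X_k)\|$. Call a run *good* if

$$\|X_0-x_V\|\le1/\delta,\qquad\max_kr_k\le3E,\qquad h\sum_kr_k\le E. \tag{3.1}$$

First let the trackers read the ideal iteration started from $\pi$. The number of restarts is $K=(T+1)/\tau_J\le C\kappa\ell P^{5\gamma/8}$. Since $\int\|x-x_V\|^2d\pi\le\kappa N$, the first condition in (3.1) fails with probability at most $\delta$. By (G1) and Proposition 2.2, except with probability $CK(\eta+(J+1)\delta)$, no tracker has a fault and

$$h\cdot\#\{k\mid X_k\notin A\}\le1/6.$$

Without faults, $r_k\le h$ when $X_k\in A$ and $r_k\le3E$ otherwise. So $h\sum r_k\le(T+1)h+E/2\le E$, and the run is good.

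Now consider a guided run from $\pi$. Switch to the true gradient at the first step that would violate one of the last two conditions in (3.1). The switched run agrees with the guided run when it is good, and (G2) applies with $\rho^2=3E^2$. Hence a guided run from $\pi$ fails to be good with probability at most

$$\varepsilon:=CK(\eta+(J+1)\delta)+2E\le CP^{-\gamma/8}.$$

Let $A^*$ be the set of starting points from which this probability is at most $\sqrt\varepsilon$. Then $\pi(A^*)\ge1-\sqrt\varepsilon$. If $5m/6$ inputs lie in $A^*$, Markov's inequality shows that at least $2m/3$ runs are good, except with probability $6\sqrt\varepsilon$.

Let $X^\circ$ be the ideal iteration with the same $Z_k$, started from an independent sample of $\pi$. Except with probability $\delta$, it starts within $1/\delta$ of $x_V$. The map $x\mapsto x-h\nabla V(x)$ contracts by the factor $1-h/\kappa$. For $kh\ge T$, every good run therefore satisfies

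$$\|X_k-X_k^\circ\|\le2e^{-T/\kappa}/\delta+E\le2E,\qquad\|\hat b_k-\nabla V(X_k^\circ)\|\le5E.$$

Put $z_k=\bar X_k-X_k^\circ$. The property of centers gives

$$\|z_{T/h}\|\le6E,\qquad\|z_{k+1}-z_k\|\le15Eh,\qquad\|z_k\|\le21E. \tag{3.2}$$

The noise cancels in $z_{k+1}$, so $z_{k+1}$ is determined before $Z_{k+1}$ is drawn.

Define $W_k=X_k^\circ$ for $kh\le T$ and $W_k=X_k^\circ+(kh-T)z_k$ afterward. The path $W$ ends at the output of `refresh`. During the last unit of time it satisfies (2.2) with the drift error

$$u_k=\nabla V(X_k^\circ)-\nabla V(W_k)-z_{k+1}-(kh-T)(z_{k+1}-z_k)/h.$$

Under (3.2), $\|u_k\|\le57E$. Switch the error off at the first violation of this bound, and apply (G2) and (G1). The law of the output is within $6\sqrt\varepsilon+\delta+57E+\delta^2\le0.01$ of $\pi$. □

### 3.2. Difference approximations and annealing

For $\beta\ge0$ let

$$\pi_\beta(dx)\propto e^{-\beta\bar f(x)}\Gamma(dx),\qquad c_\beta=\beta\mu+R^{-2},\qquad s_\beta=(\beta L+R^{-2})^{-1/2}.$$

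In the variable $x/s_\beta$, the potential $V$ of $\pi_\beta$ satisfies the assumptions of § 2.1. In particular, its Hessian has Lipschitz constant $\beta L_3s_\beta^3\le L_3R/L\le P$. We use the schedule

$$\beta_0=0,\qquad\beta_{k+1}=\min\Big\{\beta_k+\frac{c_{\beta_k}}{100L\sqrt N},\ \frac{400N}{\mu d^2}\Big\}.$$

The numbers $c_{\beta_k}$ grow geometrically, so the last value is reached after $k_*\le P^2\log(eR/d)$ stages. Put $m=\lceil100\log(Pk_*)\rceil$.

At each stage we work in the scaled variable and let

$$U(x)=\beta f(s_\beta x)+s_\beta^2\|x\|^2/(2R^2),$$

up to the additive constant that normalizes $V$. We draw a stencil of standard Gaussian vectors $\vartheta_1,\dots,\vartheta_m$ and keep it fixed during the stage. Put $r=h^2$ and $r'=r/1000$. Define $g_i(x)$ and $H_{ik}(x)$ to be the medians, over the $m$ points $y=x+r\vartheta_l$, of

$$\frac{U(y+r'e_i)-U(y)}{r'}\quad\text{and}\quad\frac{U(y+r'e_i+r'e_k)-U(y+r'e_i)-U(y+r'e_k)+U(y)}{r'^2}.$$

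**ALGORITHM 3.2.** *Algorithm* `anneal`$(f,\mu,L,R,d,P,\gamma)$

1. *Draw $x_1,\dots,x_m$ independently from $\Gamma$.*
2. *For $k=1,\dots,k_*$, form $U,g,H$ for $\beta_k$. Replace the population by the outputs of $m$ independent calls to* `refresh`$(x_1,\dots,x_m)$, *made in the scaled variable.*
3. *Return $x_1$.*

*Proof of Theorem* 1.1. We begin with three properties of $\pi_\beta$.

The potential of $\pi_\beta$ is $c_\beta$-strongly convex. Its minimizer is within $1/(Rc_\beta)\le c_\beta^{-1/2}$ of $x^*$, and the mean square distance to that minimizer is at most $N/c_\beta$. Hence

$$\int\|x-x^*\|^2d\pi_\beta\le4N/c_\beta. \tag{3.3}$$

The logarithmic Sobolev inequality [1] bounds the relative entropy of any density with respect to a $c$-strongly log-concave density by $1/(2c)$ times their relative Fisher information. With (3.3), it gives

$$\mathrm{KL}(\pi_{\beta_k}\|\pi_{\beta_{k+1}})\le\frac{(\beta_{k+1}-\beta_k)^2L^2}{2c_{\beta_k}}\cdot\frac{4N}{c_{\beta_k}}\le2\cdot10^{-4}.$$

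So consecutive measures are within $0.01$ of each other.

For $\beta>0$, the measure $\pi_\beta(B)$ is proportional to $\int_0^\infty\Gamma(B\cap K_t)e^{-\beta t}dt$. Put $t_0=\epsilon Ld^2$. By (1.3), $\Gamma(S\cap K_t)\le\eta\Gamma(K_{t+t_0})$ for all $t\ge0$. Therefore

$$\pi_\beta(S)\le\eta e^{\beta t_0}\le2\eta. \tag{3.4}$$

Next we verify the hypothesis of Proposition 3.1 at a given stage. Let

$$S'=S\cup\{\|x-x^*\|^2>4N/(\delta c_\beta)\}.$$

By (3.3) and (3.4), $\pi_\beta(S')\le2\eta+\delta$. Off $S'$,

$$\beta|\phi|\le\epsilon\,(400N\kappa+4N\kappa/\delta)\le h^6.$$

We pass to the scaled variable, keeping the name $S'$. Suppose that $\|\vartheta_l\|\le10\sqrt N$ and that none of the points in a difference quotient lies in $S'$. Then that quotient approximates the corresponding derivative of $V$ at $x$ with error at most

$$12Pr\sqrt N+4h^6/r'^2\le h/N.$$

Let $p(x)$ be the probability that $x+r\vartheta\in S'$ for a standard Gaussian $\vartheta$. Since $\nabla^2V\preceq I$, Pinsker's inequality shows that translation by $y$ changes $\pi$ by at most $\|y\|/2$. So $\int p\,d\pi\le2\eta+\delta+r\sqrt N$, and

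$$\pi(p>0.01)\le200\eta+101\delta.$$

If $p(x)\le0.01$, each point in a difference quotient lies in $S'$ with probability at most $0.011$. A given quotient is then inaccurate with probability at most $0.06$. By Hoeffding's inequality, some median at $x$ is inaccurate with probability at most $2N^2e^{-m/4}$.

Let $A$ be the set of $x\notin S'$ at which all medians are accurate, so that (2.1) holds on $A$. By Fubini's theorem and Markov's inequality,

$$\pi(A^c)\le202\eta+103\delta,$$

except with probability $2N^2e^{-m/4}/\delta$ over the stencil. With probability at least $1-1/P$ this holds at every stage. We condition on such stencils, and let $A_k^*$ be the set given by Proposition 3.1 at stage $k$.

Suppose that, conditionally on the past, the points entering stage $k$ are independent and each has a law within $0.01$ of $\pi_{\beta_{k-1}}$. This is true for $k=1$. Each point then lies in $A_k^*$ with probability at least $0.97$. By Hoeffding's inequality, at least $5m/6$ of them do so, except with probability $e^{-m/72}$. On that event, Proposition 3.1 gives the same hypothesis for stage $k+1$. The exceptional probabilities sum to at most $1/P$.

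At the last stage, (3.3) shows that $\|x-x^*\|>d$ has probability at most $0.01$ under $\pi_{\beta_{k_*}}$. With (3.4), the total probability of failure is at most $2/P+0.02+2\eta<0.1$.

Finally, one evaluation of $U,g,H$ takes $O(N^2m)$ values of $f$, and there are $k_*m^2$ guided runs. The total cost is at most $k_*m^3P^{C/\gamma}\le P^{C_0/\gamma}\log^2(eR/d)$. □

### 3.3. Dependence on the condition number

*Proof of Proposition* 1.2. Choose a convex $C^3$ function $\psi$ with $\psi(u)=0$ for $u\le0$, $\psi(u)=u-1/N$ for $u\ge2/N$, $\psi''\le CN$, and $|\psi'''|\le CN^2$. Write $x=(s,z)$ with $s\in\mathbb R$, and put

$$\bar f_\pm(x)=\|x\|^2+\psi(1\mp s-\|x\|^2/2),\qquad f=\min\{\bar f_+,\bar f_-\}.$$

The Hessians are

$$(2-\psi')I+\psi''\,(x\pm e_1)(x\pm e_1)^T,$$

and $\|x\pm e_1\|^2\le3$ wherever the argument of $\psi$ is positive. So (1.2) holds with $\mu=1$, $L=CN$, and $L_3=O(N^2)$. Differentiating along the first axis shows that the minimizers are $\pm s^*e_1$ with $1/2<s^*\le1$.

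By symmetry it suffices to consider $\bar f_+$. Its spikes satisfy $s<0$ and $\|x\|^2<2-2s$, and they all lie in $\{\bar f_+\le9\}$. So we need only consider the sets $K=\{\bar f_+\le c\}$ with $c\le9$. These lie in the ball of radius $3$, where the density of $\Gamma$ varies by a factor less than $2$. We may therefore use volume in place of $\Gamma$.

Put $c'=\min\{c,2c-2\}$, $s'=\min\{0,1-c/2\}$, and $b=c'+2/N$. From $u-1/N\le\psi(u)\le u^+$ we obtain

$$S\cap K\subset\{\|x\|^2\le b-2|s-s'|\},\qquad K\supset\{\|x\|^2\le\min(c,\,2c-2+2s)\}.$$

We may assume that $b>0$. If $\omega_n$ is the volume of the unit ball in $\mathbb R^n$, the first inclusion gives

$$\operatorname{vol}(S\cap K)\le\frac{2\omega_{N-1}}{N+1}\,b^{(N+1)/2}.$$

If $c\ge3/2$, then $1\le c'\le9$ and $K$ contains half of the ball of radius $\sqrt{c'}$. Since $\omega_{N-1}\le\sqrt N\omega_N$, the ratio of the volumes is $O(N^{-1/2})$.

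If $c<3/2$, then $K$ contains the cylinder $\{1/8\le s\le1/4,\ \|z\|^2\le c'+1/5\}$. Since $b\le c'+1/5$, the ratio is $O(1/N)$. □

### 3.4. Conclusions

The proposal in [10] was that curvature and the size of the perturbation decide whether a function of the form (1.1) can be minimized. For spikes, the relevant size is the fraction of each level set that they occupy, and their amplitude plays no role. When $\kappa$ and $L_3R/L$ are bounded, a fraction $N^{-\gamma}$ can be tolerated with polynomially many evaluations for every fixed $\gamma>0$. Taking $\gamma$ at the bottom of its range gives the fraction $\exp(-O(\sqrt{\log N\log\log N}))$ at a quasi-polynomial cost.

We have not shown that a fraction independent of $N$ can be tolerated. The obstacle is the factor $C\xi$ lost in $\Delta_j$ at each level. The exponents of $\kappa$ in Theorem 1.1 and Proposition 1.2 also differ, and we have not treated bound constraints. The exponent $C_0/\gamma$ is far too large for computation. The theorem identifies a class of problems that can be solved efficiently in principle, and it makes no claim about the performance of implicit filtering itself on that class.
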